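# Model Averaging under Kullback–Leibler Loss When Every Observation Has Its Own Unknown Variance

Claude

*Autonomous unpublished manuscript*

*Abstract:* With heteroscedastic normal errors, the Kullback–Leibler loss of a model average weights each squared error by an inverse variance. This paper asks whether asymptotically optimal weights can be found when the variances are arbitrary numbers in a fixed interval $[c_1,c_2]$, so that none can be estimated consistently. We construct a criterion for averaging linear estimators that is asymptotically optimal without a variance model. It requires a nearly correct linear model with suitably spread hat values, means and candidates satisfying polylogarithmic bounds, and a growth condition on the oracle risk. The rank $m$ of the linear model may be proportional to $n$. For Gaussian designs and a correct linear model, optimality is attainable uniformly over such problems if and only if $n-m=n^{1-o(1)}$. Necessity holds for every design. Below this threshold, let $n-m=n^{\alpha+o(1)}$. For Gaussian designs and low-dimensional least squares candidates with oracle risk nearly of order $n$, we find the exact minimax loss ratio, except at its jump points. It is $\coth^2(q\theta)$, where $\cosh\theta=(c_2+c_1)/(c_2-c_1)$, $q=1$ for $\alpha<1/2$, and $q=\lceil 1/(1-\alpha)\rceil$ for $\alpha>1/2$.

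*Key words and phrases:* Asymptotic optimality, heteroscedasticity, Kullback–Leibler distance, many regressors, minimax lower bound, model averaging.

## 1. Introduction

A model average is called asymptotically optimal if its loss, divided by that of the best weights in hindsight, tends to one. Hansen (2007) established this property for Mallows model averaging (MMA). The theory under squared error loss is now well developed; see Bellec (2018), Peng, Li and Yang (2025), and Peng (2026).

Zhang, Zou and Carroll (2015) derived weights from the Kullback–Leibler (KL) distance. Their KLMA criterion is aimed at samples in which the number of regressors is not negligible. They also considered heteroscedastic errors, where KL loss differs from squared error loss because each observation is weighted by its inverse variance. Their optimality theorem for this loss requires uniformly consistent estimates of all the variances. For variances of unknown structure they proposed a two-stage method, which that theorem does not cover. Indeed, changing one variance moves the law of the data by a bounded KL distance, so no variance can be estimated consistently.

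Other work avoids this difficulty in one of two ways. Jackknife model averaging (JMA) of Hansen and Racine (2012), and the criteria of Liu and Okui (2013) and Anatolyev (2021), allow general variances but target the unweighted loss. Gendre (2008) and Liu, Okui and Yoshimura (2016) estimate the variances, using replication or a variance function. With many regressors, linear functionals of unrestricted variances can be estimated (Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020)), as can pairwise products (Anatolyev and Sølvsten (2023)). KL loss involves their reciprocals.

We show that KL-optimal weights can be found although the variances defining the loss cannot. What matters is the number $\nu$ of residual degrees of freedom in a linear model containing the mean. For normal errors with variances in a fixed interval, and under the boundedness and oracle risk conditions given below, we prove three results.

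* An explicit quadratic criterion is asymptotically optimal under conditions on the hat matrix. Gaussian designs satisfy them whenever $\nu=n^{1-o(1)}$.
* If $\nu\le n^{1-\epsilon}$, no rule is uniformly asymptotically optimal, whatever the design.
* For Gaussian designs and low-dimensional misspecified candidates, the best guaranteed loss ratio is an explicit step function of $\lim\log\nu/\log n$. It jumps at $1/2,2/3,3/4,\ldots$.

Several tools are borrowed. Hermite polynomials remove normal measurement error as in Stefanski (1989); arXiv:2612.26386 uses them for functionals of regression coefficients. Pairing polynomial approximation with moment-matching priors follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Thresholds with exponent $1-1/k$ arise in the estimation of explained variance by Kong and Valiant (2018), and Fan et al. (2026) estimate moments of a coefficient prior from sublinear samples. Our preliminary variance estimates are those of Kline, Saggio and Sølvsten (2020).

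Section 2 constructs the criterion and states its optimality. Section 3 gives the lower bound and the exact minimax ratio. Section 4 contains examples and Section 5 concludes. The Appendix lists the assumptions, and the Supplementary Material that follows it contains the proofs.

## 2. Weight Choice Criterion with Unknown Variances

We observe
$$y=\mu+e,\qquad e\sim N(0,\Omega),\qquad \Omega=\mathrm{diag}(v_1,\ldots,v_n),\qquad v_i\in[c_1,c_2],\tag{2.1}$$
where $0<c_1<c_2$ are fixed. There are $S$ candidates $\hat\mu_{(s)}=P_{(s)}y$, with nonrandom matrices $P_{(s)}$. For $w$ in the simplex $\mathcal W$, put $P(w)=\sum_sw_sP_{(s)}$ and $\hat\mu(w)=P(w)y$. The loss is
$$L(w)=\sum_{i=1}^n\{\hat\mu_i(w)-\mu_i\}^2/v_i .$$
This is twice the KL distance between $N(\mu,\Omega)$ and $N\{\hat\mu(w),\Omega\}$, and is the loss in Theorem 4 of Zhang, Zou and Carroll (2015). Write $R(w)=EL(w)$ and $\xi_n=\inf_wR(w)$, and let $R_s$ be the risk of candidate $s$.

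Let $X$ be a regressor matrix of rank $m<n$ whose column space $\mathrm{col}(X)$ contains $\mu$, at least approximately. A natural choice is the matrix of all available regressors. Let $M$ be the projection onto $\mathrm{col}(X)^\perp$, and let $\nu=n-m$. In this section all $M_{ii}$ are positive. Define $A_{ij}=M_{ij}/M_{ii}$, so that $z=Ay$ is the vector of leave-one-out residuals. Put
$$u(w)=y-\hat\mu(w),\quad h_i(w)=P_{ii}(w),\quad \tau_i=\sum_{j\ne i}A_{ij}^2v_j,\quad \gamma_i(w)=\sum_{j\ne i}A_{ij}P_{ij}(w)v_j .$$

If $\mu\in\mathrm{col}(X)$, then $z_i$ is $e_i$ plus independent normal noise of variance $\tau_i$. This noise does not vanish when $m$ is proportional to $n$. However, $\tau_i$ and $\gamma_i(w)$ combine many variances, so they can be estimated. We replace $v_j$ by $y_jz_j$ in their definitions and call the results $\hat\tau_i$ and $\hat\gamma_i(w)$.

For a polynomial $f(v)=\sum_lf_lv^l$, define
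$$\Psi_f(z,t)=\sum_lf_l\sum_{j=0}^l\binom{2l}{2j}\frac{(2j-1)!!}{(2l-1)!!}(-t)^jz^{2l-2j},$$
with $(-1)!!=1$. Direct calculation gives
$$E\Psi_f(Z,t)=f(v)\ \text{ for }Z\sim N(0,v+t),\qquad \partial_z^2\Psi_f=2\Psi_{f'} .\tag{2.2}$$
Write $\langle f\rangle_i=\Psi_f(z_i,\hat\tau_i)$.

Let $p$ be a polynomial approximating $1/v$, and let $L_p(w)=\sum_ip(v_i)\{\hat\mu_i(w)-\mu_i\}^2$. Suppressing $w$ on the right, our criterion is
$$\mathcal K(w)=\sum_{i=1}^n\Big\{u_i^2\langle p\rangle_i+2h_i\langle vp\rangle_i-2(1-h_i)^2\langle v^2p'\rangle_i+4(1-h_i)\hat\gamma_i\langle vp'\rangle_i-2\hat\gamma_i^2\langle p'\rangle_i\Big\}.\tag{2.3}$$
It is quadratic in $w$. The first two terms form a weighted Mallows criterion. The other three correct for the dependence between the weight $\langle p\rangle_i$ and the residual $u_i$.

Let $\mathcal K^0$ be (2.3) with $(z,\hat\tau,\hat\gamma)$ replaced by $(z^0,\tau,\gamma)$, where $z^0=Ae$. Note that $z^0=z$ when $\mu\in\mathrm{col}(X)$.

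**Theorem 1.** *Under (2.1), for every polynomial $p$ and every $w\in\mathcal W$,*
$$E\mathcal K^0(w)=EL_p(w)+\sum_iv_ip(v_i).$$

To control the feasible criterion, define
$$\kappa=\max_iM_{ii}^{-1},\qquad \delta=\max_{i\ne j}|M_{ij}|,\qquad \zeta_n=\sup_{w\in\mathcal W}\frac{\sum_sw_sR_s^{1/2}}{R(w)},$$
$$B=\max\Big\{\log(eS),\ \|\mu\|_\infty,\ \|M\mu\|_\infty,\ \max_s\|P_{(s)}\mu\|_\infty,\ \max_s\|P_{(s)}\|\Big\}.$$
Here $\|\cdot\|$ is the Euclidean or operator norm. Let $|p|$ be the sum of the absolute coefficients of $p$.

**Theorem 2.** *Assume (2.1) and $\xi_n>0$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that*
$$E\sup_w|L(w)/R(w)-1|\le CB^2\zeta_n .\tag{2.4}$$
*If $\kappa<\infty$ and $p$ has degree at most $k$, where $k\ge1$, there is also a random variable $\mathcal K_*$, free of $w$, such that*
$$E\sup_w\frac{|\mathcal K(w)-\mathcal K_*-EL_p(w)|}{R(w)}\le|p|\,(2k\kappa B)^{Ck}\,(1+n^{1/2}\delta+\|M\mu\|)\,\zeta_n .\tag{2.5}$$

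Now take
$$k=\left\lceil\left\{\frac{\log n}{\log(\kappa\log n)}\right\}^{1/2}\right\rceil,\qquad p(v)=\frac{1-(1-v/\sqrt k)^k}{v},$$
and let $\hat w$ minimize $\mathcal K$ over $\mathcal W$. We call $\hat\mu(\hat w)$ the polynomial KLMA estimator. It does not use the values of $c_1$ and $c_2$.

**Theorem 3.** *Under Assumptions (A.1)–(A.4) in the Appendix,*
$$L(\hat w)\big/\inf_{w\in\mathcal W}L(w)=1+o_p(1),$$
*uniformly over problems that satisfy the assumptions with the same bounds.*

**Remark 1.** The variances need not be smooth, grouped or replicated. The candidates may have dimension proportional to $n$, and none of them needs to estimate $\mu$ consistently.

## 3. Optimality with Few Residual Degrees of Freedom

Fix $\epsilon_0\in(0,1/2)$. A *problem* consists of $\mu$, $\Omega$ and a list of candidates. For a given $X$, consider two classes.

* $\mathcal P_n$ contains the problems (2.1) with $\mu\in\mathrm{col}(X)$, $B\le\log^2n$, $\xi_n>0$ and $\zeta_n\le n^{-\epsilon_0}$.
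* $\mathcal P_n^0$ contains the problems in $\mathcal P_n$ for which $\xi_n\ge n/\log^2n$ and every $P_{(s)}$ is the orthogonal projection onto a subspace of $\mathrm{col}(X)$ of dimension at most $\log^2n$.

The second class describes small, misspecified least squares models built from a large pool of regressors. For large $n$, its other conditions imply the bound on $\zeta_n$, since $\zeta_n\le\max_sR_s^{1/2}/\xi_n\le Cn^{-1/2}\log^4n$.

A *rule* $\tilde w$ may use $y$, $X$, the candidates, $c_1$, $c_2$ and external randomization. The minimax loss ratio $\Gamma(\mathcal P)$ is the infimum of those $c$ for which some sequence of rules satisfies
$$\sup_{\mathcal P_n}\Pr\{L(\tilde w)>c\inf_wL(w)\}\to0 .$$
Define $\Gamma(\mathcal P^0)$ in the same way. Let $\theta>0$ solve $\cosh\theta=(c_2+c_1)/(c_2-c_1)$.

**Theorem 4.** *Take any sequence of designs and a fixed integer $q\ge1$. Suppose that $\nu=o(n^{1/2})$ if $q=1$, and that $\nu=o(n^{1-1/q})$ if $q\ge2$. Then, for every $c<\coth^2(q\theta)$ and every sequence of rules,*
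$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n^0}\Pr\{L(\tilde w)>c\inf_wL(w)\}\ge\tfrac12 .$$
*Two candidates, each with one regressor, suffice for this bound.*

For Gaussian designs the bound is sharp, in both the exponents and the constant.

**Theorem 5.** *Let the rows of the $n\times m$ matrix $X$ be independent centered normal vectors with a common nonsingular covariance matrix. There are sets of designs, with probability tending to one, such that the following holds along every sequence of designs from these sets.*

*(a) $\Gamma(\mathcal P)=1$ if and only if $\log\nu/\log n\to1$. In that case the polynomial KLMA estimator is asymptotically optimal uniformly over $\mathcal P_n$.*

*(b) Suppose that $\log\nu/\log n\to\alpha\in[0,1)$ and $\alpha\notin\{1/2,2/3,3/4,\ldots\}$. Then*
$$\Gamma(\mathcal P^0)=\coth^2(q\theta),\qquad q=\begin{cases}1,&\alpha<1/2,\\ \lceil1/(1-\alpha)\rceil,&\alpha>1/2.\end{cases}$$

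The mean, the variances and the candidates may all depend on the realized design.

**Remark 2.** For $\alpha>1/2$, the rule attaining (b) uses the residual space to form $k=q-1$ noisy copies of each $e_i$. Their noises are nearly uncorrelated and have variance of order $n/\nu$. Products of the copies estimate weighted averages of $v_i^k$ with error about $\{(n/\nu)^k/n\}^{1/2}$. This explains the thresholds. The height of each step comes from the best relative approximation of $1/v$ by a polynomial of degree $k$.

## 4. Examples

**Example 1 (two groups).** Split the sample into halves with variances $c_1$ and $c_2$, and let every $\mu_i$ equal one. Each of two candidates regresses $y$ on the indicator of one half, and $X$ contains both indicators.

The MMA, KLMA and JMA criteria, divided by $n$, converge uniformly to a constant plus $\{w^2+(1-w)^2\}/2$. Their weights therefore tend to $1/2$, which is optimal for unweighted loss. Their KL loss ratio tends to $(c_1+c_2)^2/(4c_1c_2)=\coth^2\theta$. Here $\kappa\to1$, $\delta=2/n$ and $\zeta_n=O(n^{-1/2})$, so the ratio for polynomial KLMA tends to one.

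Table 1 shows how the best guarantee improves on $\coth^2\theta$ as $\nu$ grows.

Table 1. The minimax loss ratio in Theorem 5.

| $c_2/c_1$ | $\alpha<1/2$ | $1/2<\alpha<2/3$ | $2/3<\alpha<3/4$ | $3/4<\alpha<4/5$ | $\alpha=1$ |
|---|---|---|---|---|---|
| 10 | 3.025 | 1.082 | 1.021 | 1.006 | 1 |
| 100 | 25.50 | 3.449 | 2.258 | 1.718 | 1 |

**Example 2 (many nested models).** Following Hansen (2007), but without an intercept, let $\mu_i=\sum_{j\ge1}j^{-a-1/2}x_{ij}$, where $a>0$ and the $x_{ij}$ are independent standard normal variables. Let $X$ contain the first $m=\lfloor\lambda n\rfloor$ regressors, for any fixed $\lambda\in(0,1)$, and average all $m$ nested models. The variances may be arbitrary functions of the regressors with values in $[c_1,c_2]$.

By rotation invariance, $B=O_p(\log n)$. Section S5 gives $\kappa=O_p(1)$ and $n\delta^2=O_p(\log n)$. The squared bias of model $s$ is distributed as $\chi^2_{n-s}\sum_{j>s}j^{-2a-1}$. Hence $\|M\mu\|^2=O_p(n^{1-2a})$, and (S.5) shows that $\xi_n$ is at least of order $n^{1/(2a+1)}$. Since $1-2a<1/(2a+1)$, Lemma 1 verifies (A.4). Thus polynomial KLMA is asymptotically optimal for every $a$ and $\lambda$.

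## 5. Concluding Remarks

KL-optimal averaging under heteroscedasticity does not require consistent variance estimates. For Gaussian designs and the class $\mathcal P_n$, it requires exactly that the residual degrees of freedom be $n^{1-o(1)}$.

Below this threshold, the exact ratio has been found only for $\mathcal P_n^0$ and away from the jump points. For larger candidates it is a lower bound. Normality is used throughout, and designs with large off-diagonal hat values are not covered by Theorem 3. The polynomial in that theorem was chosen for the proof, and the criterion need not be convex in a finite sample. We make no claim about small-sample performance.

## Appendix: Assumptions

**Assumption A.1.** Model (2.1) holds.

**Assumption A.2.** $B\le(\log n)^a$ for some fixed $a$.

**Assumption A.3.** $\log\kappa=o(\log n)$.

**Assumption A.4.** $\xi_n>0$, and $(1+n^{1/2}\delta+\|M\mu\|)\zeta_n=O(n^{-\epsilon})$ for some $\epsilon>0$.

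Assumption (A.3) allows leverages to approach one. Assumption (A.4) is a growth condition on the oracle risk. Always $\zeta_n\le\max_sR_s^{1/2}/\xi_n$, which tends to zero under Assumption (B.1) of Zhang, Zou and Carroll (2015). For nested models, the risks of poor candidates do not enter.

**Lemma 1.** *For nested least squares candidates with $\xi_n\ge1$ and $n\ge2$, we have $\zeta_n\le C\{\log(nB)/\xi_n\}^{1/2}$.*

## Supplementary Material: Proofs

For a random variable, $\|\cdot\|_r$ is its $L^r$ norm. The Frobenius norm of a matrix or tensor is $\|\cdot\|_F$, and $\circ$ is the entrywise product. We use three standard Gaussian facts; see Nourdin and Peccati (2012).

**(G1)** A polynomial $F$ of degree $d$ in normal variables satisfies $\|F\|_r\le(r-1)^{d/2}\|F\|_2$ for $r\ge2$. Taking $r=2\log(eS)$ shows that $S^2$ such polynomials satisfy $E\max_j|F_j|\le e\{2\log(eS)\}^{d/2}\max_j\|F_j\|_2$.

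**(G2)** Under (2.1), $\mathrm{var}\,F(e)\le c_2E\|\nabla F(e)\|^2$.

**(G3)** Let $g$ be a standard normal vector, let $F$ be polynomial or bounded, and put $\Phi(x)=EF(x+g)$. Then $\mathrm{var}\,F(x+g)=\sum_{l\ge1}\|\nabla^l\Phi(x)\|_F^2/l!$.

### S1. Proof of Theorem 1

Fix $i$ and omit it from the notation. Put $d=\hat\mu_i(w)-\mu_i$, so that $u=e-d$. Then $z^0\sim N(0,v+\tau)$, and
$$Eu^2=Ed^2+v-2vh,\qquad \mathrm{cov}(z^0,u)=v(1-h)-\gamma .$$
For an even polynomial $\psi$, regressing $u$ on $z^0$ and integrating by parts gives
$$E\{\psi(z^0)u^2\}=E\psi(z^0)\,Eu^2+\mathrm{cov}(z^0,u)^2E\psi''(z^0).$$
By (2.2), the first term in the $i$th summand of $\mathcal K^0$ has expectation
$$p(v)(Ed^2+v-2vh)+2p'(v)\{v(1-h)-\gamma\}^2 .$$
The other four terms have total expectation $2hvp(v)-2p'(v)\{v(1-h)-\gamma\}^2$. The sum is $p(v)(Ed^2+v)$. ∎

### S2. Proof of Theorem 2

Put $d_s=\hat\mu_{(s)}-\mu$, $r_{si}=\|d_{si}\|_2$ and $r_s^2=\sum_ir_{si}^2$. Then $r_s^2\le c_2R_s$ and $r_{si}\le CB$. Row $i$ of $P_{(s)}$ has norm at most $Cr_{si}$.

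We have $L(w)=\sum_{s,t}w_sw_td_s^{\mathrm T}\Omega^{-1}d_t$. By (G2), $d_s^{\mathrm T}\Omega^{-1}d_t$ has standard deviation at most $CB(r_s+r_t)$. Apply (G1) to these variables after centering them and dividing by $r_s+r_t$. This proves (2.4), because
$$\sum_{s,t}w_sw_t(r_s+r_t)\le C\zeta_nR(w).\tag{S.1}$$

For (2.5), assume by linearity that $|p|=1$. Let $H_0$ and $H$ denote bounds of the forms $(2\kappa B)^C$ and $(2k\kappa B)^{Ck}$, where $C$ may increase from line to line. Let $h_{si}$, $\gamma_{si}$ and $\hat\gamma_{si}$ be the values for candidate $s$. Expanding (2.3) gives
$$\mathcal K(w)=\mathcal K_*+\sum_{s,t}w_sw_t(\ell_s+Q_{st}),\qquad \mathcal K_*=\sum_i\{e_i^2\langle p\rangle_i-2\langle v^2p'\rangle_i\},$$
where
$$\ell_s=\sum_i\{-2e_id_{si}\langle p\rangle_i+h_{si}\langle2vp+4v^2p'\rangle_i+4\hat\gamma_{si}\langle vp'\rangle_i\},$$
$$Q_{st}=\sum_i\{d_{si}d_{ti}\langle p\rangle_i-2h_{si}h_{ti}\langle v^2p'\rangle_i-4h_{si}\hat\gamma_{ti}\langle vp'\rangle_i-2\hat\gamma_{si}\hat\gamma_{ti}\langle p'\rangle_i\}.$$
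Define $\ell_s^0$, $Q_{st}^0$ and $\mathcal K_*^0$ from $\mathcal K^0$ in the same way. The calculation in S1 with $P(w)$ and $d$ set to zero gives $E\mathcal K_*^0=\sum_iv_ip(v_i)$. Therefore
$$\sum_{s,t}w_sw_tE(\ell_s^0+Q_{st}^0)=EL_p(w).\tag{S.2}$$

*Step 1: the substitution error.* We have $\|A\|\le\kappa$, and $|A_{ij}|\le\kappa\delta$ for $i\ne j$. Put $g=A\mu$ and $\Delta_i=\delta+(\sum_jA_{ij}^2g_j^2)^{1/2}$. Then
$$|z_i-z_i^0|\le\Delta_i\le H_0,\qquad \|\Delta\|\le H_0(n^{1/2}\delta+\|M\mu\|).$$
For a nonrandom vector $f$,
$$\sum_jf_j(y_jz_j-v_j)=\sum_jf_j\mu_jg_j+(f\circ g)^{\mathrm T}e+(f\circ\mu)^{\mathrm T}Ae+\Big\{e^{\mathrm T}\mathrm{diag}(f)Ae-\sum_jf_jv_j\Big\}.$$
The last three terms are centered and have $L^2$ norm at most $C\kappa B\|f\|$. Take $f_j=A_{ij}^2$, and then $f_j=A_{ij}P_{(s),ij}$, with $f_i=0$ in both cases. Bounding the first term by Cauchy–Schwarz gives
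$$\|\hat\tau_i-\tau_i\|_2\le H_0\Delta_i,\qquad \|\hat\gamma_{si}-\gamma_{si}\|_2\le H_0\Delta_ir_{si}.$$

In particular, $z_i,z_i^0,\hat\tau_i,\tau_i$ are polynomials in $e$ of degree at most two, with $L^2$ norms at most $H_0$. Each $\Psi_f$ that occurs has degree at most $2k+2$ and absolute coefficient sum at most $H$. By (G1) and Hölder's inequality, it and its first derivatives have $L^8$ norm at most $H$ at every point of the segment from $(z_i^0,\tau_i)$ to $(z_i,\hat\tau_i)$.

Every term of $\ell_s$ or $Q_{st}$ contains one of $d_{si},h_{si},\hat\gamma_{si}$. These, and $\gamma_{si}$, have $L^8$ norm at most $H_0r_{si}$. Replacing the factors one at a time gives
$$\|\ell_s-\ell_s^0\|_2+\|Q_{st}-Q_{st}^0\|_2\le H\sum_i\Delta_ir_{si}\le H(n^{1/2}\delta+\|M\mu\|)r_s .\tag{S.3}$$

*Step 2: the variance.* Write $\ell_s^0+Q_{st}^0=\sum_i\phi_i(z_i^0,e_i,d_{si},d_{ti})$, treating the last two arguments as distinct even if $s=t$. Its gradient in $e$ is
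$$A^{\mathrm T}\partial_1\phi+\partial_2\phi+P_{(s)}^{\mathrm T}\partial_3\phi+P_{(t)}^{\mathrm T}\partial_4\phi .$$
Each term of $\partial_1\phi_i$, $\partial_2\phi_i$ and $\partial_4\phi_i$ retains a factor $d_{si}$, $h_{si}$ or $\gamma_{si}$. These three parts of the gradient therefore have root mean square norm at most $Hr_s$.

The remaining part involves $\partial_3\phi_i=\Psi_p(z_i^0,\tau_i)(d_{ti}-2e_i)$. Since $\Psi_p$ is even in $z$, its mean is $p(v_i)Ed_{ti}$. Thus $\|P_{(s)}^{\mathrm T}E\partial_3\phi\|\le Hr_t$. For any nonrandom $f$, (G2) gives $\mathrm{var}(f^{\mathrm T}\partial_3\phi)\le H\|f\|^2$. Summing over the columns $f$ of $P_{(s)}$ yields
$$E\|P_{(s)}^{\mathrm T}(\partial_3\phi-E\partial_3\phi)\|^2\le H\|P_{(s)}\|_F^2\le Hr_s^2 .$$
Another use of (G2) now shows that
$$\mathrm{var}(\ell_s^0+Q_{st}^0)^{1/2}\le H(r_s+r_t).\tag{S.4}$$

The variables $\{\ell_s+Q_{st}-E(\ell_s^0+Q_{st}^0)\}/(r_s+r_t)$ are polynomials of degree at most $Ck$. By (S.3), (S.4) and (G1), their expected absolute maximum is at most $H(1+n^{1/2}\delta+\|M\mu\|)$. Together with (S.1) and (S.2), this proves (2.5). ∎

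### S3. Proofs of Theorem 3 and Lemma 1

*Theorem 3.* Assumptions (A.2) and (A.3) give $k\to\infty$ and $k\log(2k\kappa B)=o(\log n)$. Also $|p|\le2^k$. By (A.4), the right sides of (2.4) and (2.5) tend to zero. Once $\sqrt k\ge c_2$, we have $|vp(v)-1|\le\exp(-c_1\sqrt k)$ on $[c_1,c_2]$. Hence
$$\sup_w\left|\frac{\mathcal K(w)-\mathcal K_*}{L(w)}-1\right|=o_p(1).$$
The result follows because $\hat w$ minimizes the numerator. All the bounds used are uniform. ∎

*Lemma 1.* Put $b_s=\|(I-P_{(s)})\mu\|^2$ and $m_s=\mathrm{trace}\,P_{(s)}$. For nested projections,
$$R(w)\asymp\|\{I-P(w)\}\mu\|^2+\|P(w)\|_F^2=\sum_{s,t}w_sw_t\{\min(b_s,b_t)+\min(m_s,m_t)\},\tag{S.5}$$
with constants depending only on $c_1,c_2$. For numbers $x_s\in[0,N]$, let $W(x)=\sum_sw_s1(x_s>x)$. By Cauchy–Schwarz on $[1,N]$,
$$\sum_sw_sx_s^{1/2}=\int_0^N\frac{W(x)}{2\sqrt x}\,dx\le1+\Big(\log N\int_0^NW^2\Big)^{1/2}.$$
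Moreover $\int_0^NW^2=\sum_{s,t}w_sw_t\min(x_s,x_t)$. Apply this to $b_s$ and to $m_s$, with $N=nB^2$, and use $R_s\le C(b_s+m_s)$. We obtain $\sum_sw_sR_s^{1/2}\le C\{R(w)\log(nB)\}^{1/2}$. ∎

### S4. Proof of Theorem 4

*Step 1: two variance distributions.* Let $T_q$ be the Chebyshev polynomial and put $\epsilon_q=1/\cosh(q\theta)$. Define $p_q$ by
$$1-vp_q(v)=\epsilon_qT_q\Big(\frac{c_2+c_1-2v}{c_2-c_1}\Big).\tag{S.6}$$
The right side equals one at $v=0$, so $p_q$ is a polynomial of degree $q-1$. On $[c_1,c_2]$ the right side is at most $\epsilon_q$ in absolute value. It equals $\epsilon_q$ and $-\epsilon_q$ alternately at points $t_0<\cdots<t_q$.

The divided difference coefficients $1/\prod_{l\ne j}(t_j-t_l)$ alternate in sign and annihilate polynomials of degree below $q$. Normalize their absolute values separately on the points where (S.6) equals $\epsilon_q$ and $-\epsilon_q$. This gives probability measures $\pi_+$ and $\pi_-$ with equal moments up to order $q-1$. Equating the two integrals of $p_q$ gives
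$$(1-\epsilon_q)\int v^{-1}d\pi_+=(1+\epsilon_q)\int v^{-1}d\pi_- .\tag{S.7}$$

*Step 2: two candidates.* Write $M=UU^{\mathrm T}$, where $U$ has $\nu$ orthonormal columns and rows $U_i^{\mathrm T}$. Put $P=I-M$. The set $\mathcal I=\{i:M_{ii}\le2\nu/n\}$ has at least $n/2$ elements.

For $i\in\mathcal I$, draw independent uniform signs $D_i$ and $\varsigma_i$, and set both to zero elsewhere. Let $D=\mathrm{diag}(D_i)$ and $\mathcal I_\pm=\{i:D_i=\pm1\}$. Let $x_\pm$ have coordinates $\varsigma_i1(i\in\mathcal I_\pm)$. We can fix the signs so that
$$\big||\mathcal I_+|-|\mathcal I_-|\big|\le C\sqrt n,\qquad \|Mx_\pm\|^2\le C\nu,\qquad \|U^{\mathrm T}DU\|_F^2\le C\nu^2/n,\tag{S.8}$$
$$\|Mx_\pm\|_\infty^2\le C\log n,\qquad \max_i\|U^{\mathrm T}DUU_i\|^2\le C(\nu/n)\log n .\tag{S.9}$$
Indeed, (S.8) follows from second moments and Markov's inequality. For (S.9), use a union bound and the inequality
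$$\Pr\Big(\Big\|\sum_l\pm a_l\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_l\|a_l\|^2}\Big)$$
for independent signs and Euclidean vectors (Pinelis (1994)). It applies because $\sum_lM_{il}^2\le1$ and $U^{\mathrm T}DUU_i=\sum_{l\in\mathcal I}D_lM_{li}U_l$.

The candidates are the least squares fits on the single regressors $Px_+$ and $Px_-$. Let $w$ be the weight of the first.

*Step 3: priors and reduction to testing.* We define priors indexed by $t\in[-1,1]$. If $q=1$, set $v_i=\{c_1+c_2-tD_i(c_2-c_1)\}/2$. If $q\ge2$, fix a small $\eta>0$ and draw the $v_i$ independently from
$$\pi_{i,t}=\eta\,\mathrm{Unif}[c_1,c_2]+(1-\eta)\Big(\frac{1+tD_i}2\pi_++\frac{1-tD_i}2\pi_-\Big).$$
Put $V=4c_2$. Given the variances, draw $\omega'\sim N(0,VI-\Omega)$ independently of $e$. For $q\ge2$ let $\omega=\omega'$. For $q=1$ let $\omega=\omega'+(n/\nu)^{1/2}DUg$, with an independent $g\sim N(0,I_\nu)$. With $b=\log n$, set
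$$\mu=bP(x_++x_-)+P\omega .$$

Given the variances, $P\omega$ is centered normal and $E\|P\omega\|^2\le Cn$. By (S.9), its coordinates have variance at most $C\log n$. With probability tending to one, therefore, $\|P\omega\|^2\le bn$ and $\|P\omega\|_\infty\le C\log n$.

On this event, (S.8) gives $\|\mu-b(x_++x_-)\|=o(b\sqrt n)$. The two expected fits are $\{1+o(1)\}bPx_\pm$. It follows that $B\le C\log^{3/2}n$ and that $\xi_n$ is of order $b^2n$, so the problem belongs to $\mathcal P_n^0$ for large $n$. Also, uniformly in $w$,
$$L(w)=b^2\Big\{(1-w)^2\sum_{\mathcal I_+}v_i^{-1}+w^2\sum_{\mathcal I_-}v_i^{-1}+o_p(n)\Big\}.$$

By (S.7) and the law of large numbers, at $t=\pm1$ this is asymptotically proportional to
$$(1\pm\epsilon')(1-w)^2+(1\mp\epsilon')w^2 .$$
Here $\epsilon'=\epsilon_1$ if $q=1$, and otherwise $\epsilon'\to\epsilon_q$ as $\eta\to0$. The minimum is $(1-\epsilon'^2)/2$. The value is at least $1/2$ if $t=1$ and $w\le1/2$, or if $t=-1$ and $w\ge1/2$.

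Since $(1-\epsilon_q^2)^{-1}=\coth^2(q\theta)$, we may choose $\eta$ so that $(1-\epsilon'^2)^{-1}>c$. It remains to show that the marginal laws of $y$ at $t=1$ and $t=-1$ have total variation distance tending to zero. Put $y^*=\omega+e$. Because
$$y=bP(x_++x_-)+Py^*+U(U^{\mathrm T}e),$$
it suffices to prove this for $(y^*,U^{\mathrm T}e)$.

*Step 4: the case $q\ge2$.* Constants may now depend on $q$ and $\eta$. Given $v_i=v$, the pair $(y_i^*,e_i)$ has variances $V$ and $v$, and covariance $v$. We can thus represent $e_i$ as $\tilde e_i$ plus an independent $N(0,c_1/2)$ variable, where $(y_i^*,\tilde e_i)$ has the centered normal density $\varphi_v$ with covariance matrix
$$\begin{pmatrix}V&v\\ v&v-c_1/2\end{pmatrix}.$$
The determinant is at least $c_1c_2$.

For a measurable $F$ with $|F|\le1$, put $\Phi(y^*,x)=E_gF\{y^*,x+(c_1/2)^{1/2}g\}$, where $g\sim N(0,I_\nu)$. Then $E_tF(y^*,U^{\mathrm T}e)=E_t\Phi(y^*,U^{\mathrm T}\tilde e)$. By (G3),
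$$\|\nabla_x^q\Phi(y^*,x)\|_F\le C\quad\text{for all }y^*,x,\tag{S.10}$$
with $C$ independent of the dimension.

Let $\partial_1,\partial_2$ denote derivatives in the two arguments of $\varphi_v$. Differentiating a normal density in its covariance gives $\partial_v\varphi_v=\partial_2(\partial_1+\partial_2/2)\varphi_v$. Hence
$$\partial_v^q\varphi_v=\partial_2^q(\chi_v\varphi_v),\qquad \chi_v=\varphi_v^{-1}(\partial_1+\partial_2/2)^q\varphi_v .\tag{S.11}$$
The function $\chi_v$ is a polynomial with $\int\chi_v\varphi_v=0$ and $\int\chi_v^2\varphi_v\le C$.

By moment matching and Taylor's formula, there is a bounded function $K$ such that $\int f\,d(\pi_+-\pi_-)=\int_{c_1}^{c_2}f^{(q)}(v)K(v)\,dv$ for all smooth $f$. Since $\pi_{i,t}$ has a uniform component,
$$\frac d{dt}\int f\,d\pi_{i,t}=\int f^{(q)}\psi_{i,t}\,d\pi_{i,t}\tag{S.12}$$
for a function $\psi_{i,t}$ with $|\psi_{i,t}|\le C|D_i|$.

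Differentiate the product prior one coordinate at a time. Use (S.12) and (S.11), and integrate by parts $q$ times in $\tilde e_i$. This gives
$$\frac d{dt}E_t\Phi=(-1)^qE_t\Big\langle\nabla_x^q\Phi(y^*,U^{\mathrm T}\tilde e),\ \sum_{i\in\mathcal I}Y_iU_i^{\otimes q}\Big\rangle,\qquad Y_i=\psi_{i,t}(v_i)\chi_{v_i}(y_i^*,\tilde e_i).$$
The $Y_i$ are independent and centered, with bounded variances. By (S.10),
$$\Big|\frac d{dt}E_t\Phi\Big|\le C\Big(\sum_{i\in\mathcal I}M_{ii}^q\Big)^{1/2}\le C(\nu^q/n^{q-1})^{1/2}\to0 .$$
The bound is uniform in $F$ and $t$, which proves the claim.

*Step 5: the case $q=1$.* Now $(y^*,U^{\mathrm T}e)$ is centered normal, with covariance $\Sigma_t$, say. Put $N=I_n+(n/\nu)DUU^{\mathrm T}D$. The covariance of $(\omega'+e,e)$ is bounded below by a positive constant times the identity. Hence $\Sigma_t\succeq C^{-1}\mathrm{diag}(N,I_\nu)$. Moreover,
$$\Sigma_{-1}-\Sigma_1=(c_2-c_1)\begin{pmatrix}0&DU\\U^{\mathrm T}D&U^{\mathrm T}DU\end{pmatrix}.$$
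Each of the $\nu$ squared singular values of $N^{-1/2}DU$ is at most $\nu/n$. With (S.8), this yields
$$\|\Sigma_1^{-1/2}(\Sigma_{-1}-\Sigma_1)\Sigma_1^{-1/2}\|_F^2\le C\big(\|N^{-1/2}DU\|_F^2+\|U^{\mathrm T}DU\|_F^2\big)\le C\nu^2/n\to0 .$$
The KL distance between the two normal laws therefore tends to zero, and so does their total variation distance. ∎

### S5. Proof of Theorem 5(a)

If $\log\nu/\log n$ does not tend to one, then $\nu\le n^{1-\epsilon}$ along a subsequence, for some $\epsilon>0$. Theorem 4 along that subsequence, with $q>\max(1,1/\epsilon)$, gives $\Gamma(\mathcal P)>1$.

Conversely, $\mathrm{col}(X)^\perp$ is a uniformly distributed subspace of dimension $\nu$. Thus $M_{ii}$ has the $\mathrm{Beta}\{\nu/2,(n-\nu)/2\}$ distribution. Given $M_{ii}$, the rest of row $i$ is uniform on a sphere in $\mathbb R^{n-1}$ of radius at most $1/2$. Chi-squared tail bounds and a union bound give $\kappa\le2n/\nu$ and $\delta\le C(\log n/n)^{1/2}$ with probability tending to one. On this event, (A.1)–(A.4) hold uniformly over $\mathcal P_n$, and Theorem 3 applies. ∎

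### S6. Proof of Theorem 5(b)

The lower bound is Theorem 4. For the upper bound put $k=q-1$, $\rho=n/\nu$ and $p=p_q$ from (S.6). Then $\rho^k\le n^{1-\epsilon}$ for some $\epsilon>0$ and all large $n$. The symbol $\lesssim$ hides constants and fixed powers of $\log n$, uniformly over $\mathcal P_n^0$. Steps 1–3 treat $\alpha>1/2$, so that $k\ge2$.

*Step 1: copies of the errors.* We show that, with probability tending to one over $X$, there are matrices $A_1,\ldots,A_k$ with unit diagonals and $A_aX=0$ such that, for $a\ne b$,
$$\|A_a\|\le C\rho,\qquad \max_i(A_aA_a^{\mathrm T})_{ii}\le C\rho,\tag{S.13}$$
$$\|A_a\circ A_b-I\|\lesssim\rho n^{-1/2},\qquad \|(A_aA_a^{\mathrm T})\circ(A_bA_b^{\mathrm T})\|\le C\rho^2 .\tag{S.14}$$

Realize $\mathrm{col}(X)^\perp$ as the row space of a $\nu\times n$ standard normal matrix. Take disjoint blocks $\Xi_1,\ldots,\Xi_k$ of $d=\lfloor\nu/k\rfloor$ rows. Put $W_a=\Xi_a^{\mathrm T}\Xi_a/d$, let $\Lambda_a$ be its diagonal part, and set $A_a=\Lambda_a^{-1}W_a$. With probability tending to one, $\|W_a\|\le C\rho$ and $I/2\preceq\Lambda_a\preceq2I$. Then $W_a^2\preceq C\rho W_a$, which gives (S.13).

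The off-diagonal part of $W_a\circ W_b$ is
$$d^{-1}\sum_{r=1}^d\mathrm{diag}(g_r)(W_b-\Lambda_b)\mathrm{diag}(g_r),$$
where the $g_r$ are the rows of $\Xi_a$. Condition on a $W_b$ satisfying the preceding bounds. Condition also on all entries of $\Xi_a$ being at most $3\sqrt{\log n}$ in absolute value, an event of probability tending to one. The entries remain independent and symmetric, with variances at most one. The summands are then independent and centered, with norms at most $C\rho\log n$. Their expected squares are diagonal, with entries at most $\max_i(W_b^2)_{ii}\le C\rho$.

The matrix Bernstein inequality (Tropp (2012)) states that independent centered symmetric $n\times n$ matrices $Z_r$, with $\|Z_r\|\le l$ and $\|\sum_rEZ_r^2\|\le\sigma^2$, satisfy
$$\Pr\Big(\Big\|\sum_rZ_r\Big\|>x\Big)\le2n\exp\Big(-\frac{x^2}{2\sigma^2+2lx/3}\Big).$$
The off-diagonal part therefore has norm $\lesssim(\rho/d)^{1/2}+\rho/d\lesssim\rho n^{-1/2}$ with probability tending to one. This proves the first bound in (S.14), and shows that $\|W_a\circ W_b\|\le C$. The Schur product theorem gives $W_a^2\circ W_b^2\preceq C\rho^2\,W_a\circ W_b$, which proves the second bound.

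Fix such matrices as functions of $X$, and put $z^a=A_ay=A_ae$.

*Step 2: products of the copies.* Let $G$ be a fixed polynomial, let $0\le j\le k$, and let $f$ be nonrandom with $\|f\|_\infty\lesssim1$. We claim that $F=\sum_if_iG(y_i)\prod_{a\le j}z_i^a$ satisfies
$$\Big\|F-\sum_if_iE\{G(y_i)e_i^j\}\Big\|_2\lesssim(n\rho^k)^{1/2}.\tag{S.15}$$

For each $i$, the variables $z_i^a-e_i$ are centered, jointly normal and independent of $e_i$. For $a\ne b$, their covariance is coordinate $i$ of $(A_a\circ A_b-I)(v_1,\ldots,v_n)^{\mathrm T}$. Let $\lambda_i$ be the largest absolute value of these covariances. By (S.14), $\sum_i\lambda_i^2\lesssim\rho^2$.

For any $J\subseteq\{1,\ldots,k\}$, Wick's formula gives
$$\Big|E\Big\{G(y_i)\prod_{a\in J}z_i^a\Big\}-E\{G(y_i)e_i^{|J|}\}\Big|\lesssim\beta_i,\qquad \beta_i=\sum_{1\le l\le k/2}\lambda_i^l .\tag{S.16}$$
The same holds for derivatives of $G$. Since $\|\beta\|^2\lesssim\rho^k$, the bias in (S.15) has the claimed order.

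For the variance, use (G3) after rescaling $e$. Let $\iota_i$ be the $i$th coordinate vector and $A_{a,i}$ the $i$th row of $A_a$. Each $E\nabla^lF$, $l\ge1$, is a sum of boundedly many tensors which, up to a permutation of indices, have the form
$$\sum_i\phi_i\,\iota_i^{\otimes l'}\otimes\bigotimes_{a\in J}A_{a,i},\qquad \phi_i=f_iE\Big\{G^{(l')}(y_i)\prod_{a\le j,\ a\notin J}z_i^a\Big\},$$
where $J\subseteq\{1,\ldots,j\}$ and $l'+|J|=l$. By (S.16), $\|\phi\|^2\lesssim n+\rho^k\lesssim n$. There are three cases.

* If $l'\ge1$, the summands are orthogonal. By (S.13), the squared norm is at most $C\rho^{|J|}\|\phi\|^2$.
* If $l'=0$ and $J=\{a\}$, the squared norm is $\|A_a^{\mathrm T}\phi\|^2\le C\rho^2\|\phi\|^2$.
* If $l'=0$ and $|J|\ge2$, the squared norm is $\phi^{\mathrm T}Q\phi$, where $Q$ is the entrywise product of the $A_aA_a^{\mathrm T}$, $a\in J$. Positive semidefinite matrices satisfy $\|Q_1\circ Q_2\|\le\|Q_1\|\max_i(Q_2)_{ii}$. Hence (S.13) and (S.14) give $\|Q\|\le C\rho^{|J|}$.

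Since $k\ge2$, every squared norm is $\lesssim n\rho^k$. Only boundedly many $l$ contribute, so (S.15) follows.

*Step 3: the criterion.* For scalar $y=\mu+e$ with $e\sim N(0,v)$, integration by parts gives
$$E\{e^lG(y)\}=v^lEG^{(l)}(y)+\sum_{1\le j\le l/2}\binom l{2j}(2j-1)!!\,v^{l-j}EG^{(l-2j)}(y).$$
Given a polynomial $G_*$, choose $G$ with $G^{(l)}=G_*$. Induction on $l$ shows that $v^lEG_*(y)$ is the expectation of a polynomial in $(y,e)$ of degree at most $l$ in $e$, with coefficients free of $\mu$ and $v$. Since $p$ has degree $k$, there are fixed polynomials $G_j$ and $\tilde G_j$ such that
$$\sum_{j=0}^kE\{G_j(y)e^j\}=p(v),\qquad \sum_{j=0}^kE\{\tilde G_j(y)e^j\}=p(v)\mu .$$
Define
$$\hat a_i=\sum_{j=0}^kG_j(y_i)\prod_{a\le j}z_i^a,\qquad \hat b_i=\sum_{j=0}^k\tilde G_j(y_i)\prod_{a\le j}z_i^a,$$
and let $\tilde w$ minimize $\mathcal K^\sharp(w)=\sum_i\{\hat a_i\hat\mu_i(w)^2-2\hat b_i\hat\mu_i(w)\}$. Then
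$$\mathcal K^\sharp(w)+\sum_ip(v_i)\mu_i^2-L_p(w)=\sum_{s,t}w_sw_tZ_{st},$$
where
$$Z_{st}=\sum_i\Big[\{\hat a_i-p(v_i)\}\hat\mu_{(s),i}\hat\mu_{(t),i}-2\{\hat b_i-p(v_i)\mu_i\}\hat\mu_{(s),i}\Big].$$

If the fits are replaced by their means, (S.15) bounds the $L^2$ norm of this sum by $(n\rho^k)^{1/2}$, up to logarithms. By (S.13) and (G1), $\|\hat a_i\|_4+\|\hat b_i\|_4\lesssim\rho^{k/2}$. The replacement therefore has $L^2$ error
$$\lesssim\rho^{k/2}\sum_i\big(P_{(s),ii}^{1/2}+P_{(t),ii}^{1/2}\big)\lesssim(n\rho^k)^{1/2},$$
because each projection has trace at most $\log^2n$. By (G1),
$$E\max_{s,t}|Z_{st}|\lesssim(n\rho^k)^{1/2}\le n^{1-\epsilon/2}.\tag{S.17}$$

*Step 4: the loss ratio.* If $\alpha<1/2$, then $k=0$ and $p$ is constant. In that case take $\hat a_i=p$ and $\hat b_i=py_i$. Then $Z_{st}=-2p\,e^{\mathrm T}P_{(s)}y$, and (S.17) follows directly from (G1). In both cases,
$$L_p(\tilde w)\le\inf_wL_p(w)+o_p(\xi_n).$$

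We finish with a Kantorovich-type argument. Let $\langle\cdot,\cdot\rangle_\Omega$ and $\langle\cdot,\cdot\rangle_{(p)}$ be the inner products with weights $1/v_i$ and $p(v_i)$. By (S.6),
$$|\langle x,x'\rangle_{(p)}-\langle x,x'\rangle_\Omega|\le\epsilon_q\|x\|_\Omega\|x'\|_\Omega .$$
Let $x$ minimize $\|\cdot\|_{(p)}$ over the convex set $\{\hat\mu(w)-\mu:w\in\mathcal W\}$. Every $x'$ in this set satisfies $\langle x,x'-x\rangle_{(p)}\ge0$. Hence
$$\|x'\|_\Omega^2\ge\|x\|_\Omega^2-2\epsilon_q\|x\|_\Omega\|x'-x\|_\Omega+\|x'-x\|_\Omega^2\ge(1-\epsilon_q^2)\|x\|_\Omega^2 .$$
Thus $\|x\|_\Omega^2\le\coth^2(q\theta)\inf_wL(w)$. For $\tilde x=\hat\mu(\tilde w)-\mu$, the same first-order condition gives
$$\|\tilde x-x\|_{(p)}^2\le\|\tilde x\|_{(p)}^2-\|x\|_{(p)}^2=o_p(\xi_n).$$
Finally, $\inf_wL(w)=\xi_n\{1+o_p(1)\}$ by (2.4). Therefore
$$L(\tilde w)\le\{\coth^2(q\theta)+o_p(1)\}\inf_wL(w)$$
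uniformly over $\mathcal P_n^0$. ∎

## References

Anatolyev, S. (2021). Mallows criterion for heteroskedastic linear regressions with many regressors. *Econom. Lett.* **203**, 109864.

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *J. Econometrics* **236**, 105473.

arXiv:2612.26386 (2026). Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates. Preprint.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30–59.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* **113**, 1350–1361.

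Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Gendre, X. (2008). Simultaneous estimation of the mean and the variance in heteroscedastic Gaussian regression. *Electron. J. Statist.* **2**, 1345–1372.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* **167**, 38–46.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* **88**, 1859–1898.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

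Liu, Q. and Okui, R. (2013). Heteroskedasticity-robust $C_p$ model averaging. *Econom. J.* **16**, 463–472.

Liu, Q., Okui, R. and Yoshimura, A. (2016). Generalized least squares model averaging. *Econometric Rev.* **35**, 1692–1752.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. *J. Amer. Statist. Assoc.* Also arXiv:2309.13239.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**, 4335–4358.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

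Zhang, X., Zou, G. and Carroll, R. J. (2015). Model averaging based on Kullback-Leibler distance. *Statist. Sinica* **25**, 1583–1598.
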